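# Increasing Both Batch Size and Learning Rate Makes Clipped SGD Converge Faster Than Any Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying the learning rate by $\gamma$ and the batch size by $\delta>\gamma^2$ at every stage is known to shrink the error bound of mini-batch stochastic gradient descent (SGD) geometrically. That guarantee covers only the finitely many stages in which the learning rate is below $2/L$. We prove that, with gradient clipping and a suitable learning rate pattern inside each stage, the geometric decrease continues forever. We analyze three schedulers:

- (i) a predetermined random scheduler that reaches accuracy $\epsilon$ in $\mathrm{polylog}(1/\epsilon)$ steps in each fixed dimension $d$, with a nearly optimal number of samples;
- (ii) an increasing batch size and learning rate scheduler that uses no information about the problem and converges faster than every power of the number of steps;
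- (iii) a deterministic feedback scheduler that needs $O(\log^d(1/\epsilon))$ steps.

The results hold for all smooth convex losses and for a class of nonconvex ones. They use no momentum, strong convexity, or growth condition. The constants grow very rapidly with $d$.

## 1 Introduction

The number of sequential updates that mini-batch SGD needs is governed by its batch size and learning rate. Growing the batch suppresses gradient noise (Byrd et al., 2012; Smith et al., 2018), and one would like to spend the gain on longer steps.

Umeda & Iiduka (2025) analyzed this idea. They multiply the learning rate by $\gamma$ and the batch size by $\delta$ at each stage, where $1<\gamma^2<\delta$. After $M$ stages, their best-iterate bounds are $O(\gamma^{-M/2})$ for the gradient norm and, under convexity, $O(\gamma^{-M})$ for the loss gap. As they point out, the analysis requires $\eta_t<2/L$, where $L$ is the smoothness constant. Thus $M$ is bounded, and their bound on the loss gap never falls below order $1/T$ after $T$ steps.

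Longer steps are known to help. For general smooth convex losses they improve the exponent of a polynomial rate (Altschuler & Parrilo, 2025). Polylogarithmic step counts have required special structure, such as separated scales (Kelner et al., 2022), fourth-order growth (Davis et al., 2024), or separable data (Kale et al., 2026). To our knowledge, no learning rate rule was known to beat all polynomial rates on all smooth convex losses, even in the plane with exact gradients.

**Contribution:** We show that geometric decrease needs no such structure. For any $1<\gamma^2<\delta$, we construct a predetermined scheduler for clipped SGD whose stage $m$ has batch size $\lceil\delta^m\rceil$ and peak learning rate $\gamma^{m-o(m)}$. On every smooth convex loss on $\mathbb R^d$ with a minimizer, almost surely,

$$
\min_{t<T(M)}\|\nabla f(\theta_t)\|=O(\gamma^{-M}),\qquad
\min_{t<T(M)}f(\theta_t)-f^\star=O(\gamma^{-M})\qquad(M\to\infty),
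$$

where the number $T(M)$ of steps in the first $M$ stages is **polynomial in $M$**.

| Scheduler | Fixed before training | Steps to accuracy $\epsilon$ |
|---|---|---|
| Case (i): nested | Yes | $\mathrm{polylog}(1/\epsilon)$ |
| Case (ii): increasing $b_t$ and $\eta_t$ | Yes | $\mathrm{polylog}(1/\epsilon)$, or $\epsilon^{-o(1)}$ if $d$ is unknown |
| Case (iii): feedback | No | $O(\log^d(1/\epsilon))$ |

**(i) Nested learning rates (Theorem 3.1; Section 3.1).** Step decay schedules are nested $d$ levels deep, with rare long steps at random times. The total number of samples is $(1+\sigma^2/\epsilon^2)\,\mathrm{polylog}(1/\epsilon)$, where $\sigma^2$ bounds the gradient variance. The theorem also covers nonconvex losses with curved and arbitrarily flat valleys.

**(ii) Increasing batch size and learning rate (Theorem 3.2; Section 3.2).** Chaining these patterns gives the rates displayed above. One infinite schedule is superpolynomially fast on all finite-dimensional smooth convex problems with a minimizer. Neither growth rate can be lowered in the worst case (Section 3.4).

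**(iii) Learning rates with feedback (Theorem 3.3; Section 3.3).** If the learning rate may depend on the gradients already observed, the exponent of the logarithm drops to $d$. With exact gradients, this is a deterministic step size rule for ordinary gradient descent.

## 2 Clipped Mini-batch SGD for Empirical Risk Minimization

### 2.1 Empirical Risk Minimization

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$.

**Assumption 2.1.**

- (A1) $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
- (A2) For all $\theta$, the stochastic gradient satisfies $\mathbb E_\xi\nabla f_\xi(\theta)=\nabla f(\theta)$ and $\mathbb E_\xi\|\nabla f_\xi(\theta)-\nabla f(\theta)\|^2\le\sigma^2$.
- (A3) $\nabla f_{B_t}(\theta_t)$ is the mean of $b_t$ fresh independent stochastic gradients. Sampling is with replacement, so $b_t$ may exceed $n$.
- (A4) There is $\kappa\ge0$ such that $f(z)\le f(\theta)$ implies
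$$\langle\nabla f(\theta),z-\theta\rangle\le\kappa\|\nabla f(\theta)\|\,\|z-\theta\|^2.$$

Convex and quasiconvex losses satisfy (A4) with $\kappa=0$. More generally, suppose that

$$
f=\phi\circ\Phi,\qquad D\Phi\text{ is }\beta\text{-Lipschitz},\qquad\|D\Phi(\theta)^\top v\|\ge\mu\|v\|\quad\text{for all }\theta,v,\tag{1}
$$

where $\mu>0$ and $\phi$ is differentiable and quasiconvex. This describes a convex loss applied to a model with uniformly nondegenerate Jacobian. A Taylor expansion of $\Phi$ in $\langle\nabla\phi(\Phi(\theta)),\Phi(z)-\Phi(\theta)\rangle\le0$ gives (A4) with $\kappa=\beta/(2\mu)$.

An example is the winding valley $\psi_1(x-\sin y)+\psi_2(y)$, where $\psi_1,\psi_2$ are convex with bounded first and second derivatives. Their minima may be flat to infinite order.

### 2.2 Clipped Mini-batch SGD

**Algorithm 1.** Given $\theta_0$, learning rates $\eta_t>0$, batch sizes $b_t$, and a clipping threshold $\epsilon>0$, iterate

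$$
\theta_{t+1}=\theta_t-\eta_t\min\Big\{1,\frac{\epsilon}{\|\nabla f_{B_t}(\theta_t)\|}\Big\}\nabla f_{B_t}(\theta_t).
$$

We write this as $\theta_{t+1}=\theta_t-s_tu_t$, where

$$
s_t=\epsilon\eta_t,\qquad u_t=\frac{\nabla f_{B_t}(\theta_t)}{\max\{\epsilon,\|\nabla f_{B_t}(\theta_t)\|\}},
$$

and specify schedulers through the *lengths* $s_t$.

Fix $\nu\in(0,1/4]$ and put $r_0=\nu/(4\kappa)$, with $r_0=\infty$ if $\kappa=0$. Step $t$ is *accurate* if $\|\nabla f_{B_t}(\theta_t)-\nabla f(\theta_t)\|\le\nu\epsilon/2$. It is *regular* if it is accurate and $\|\nabla f(\theta_t)\|>2\epsilon$. In that case $\|u_t\|=1$. Chebyshev's inequality gives

$$
\mathbb P(\text{step }t\text{ is not accurate})\le\frac{4\sigma^2}{b_t\nu^2\epsilon^2}.\tag{2}
$$

A *window* $I=[t_1,t_2]$ consists of the steps $t_1\le t<t_2$ and the iterates $\theta_{t_1},\dots,\theta_{t_2}$. It is accurate if all its steps are, and its diameter is that of its iterates. Let $s_I$ be its vector of lengths and set

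$$
\Delta(I)=\|s_I\|_2+\nu\|s_I\|_1,\qquad Q=(34d)^{d+1}.
$$

**Lemma 2.1.** If step $t$ is accurate, $f(z)\le f(\theta_t)$, and $\|\theta_t-z\|\le r_0$, then

$$
\langle u_t,\theta_t-z\rangle\ge-\nu\|\theta_t-z\|.\tag{3}
$$

If these three conditions hold at every step of $I=[t_1,t_2]$, then every iterate of $I$ satisfies

$$
\|\theta_t-z\|\le\|\theta_{t_1}-z\|+\Delta(I).\tag{4}
$$

The distance condition may be omitted when the right side of (4) is at most $r_0$.

**Lemma 2.2.** Let $q$ be a power of $Q$. Suppose that an accurate window of diameter at most $q^6h\le r_0$ is cut into $q^7$ consecutive pieces. Suppose also that every union of $N$ consecutive pieces has $\Delta\le\sqrt N\,h/Q^5$. Then at least $q^6$ pieces have diameter at most $h$.

Lemma 2.1 is the usual distance estimate for normalized gradient methods (Nesterov, 1984; Hazan et al., 2015). Lemma 2.2 says that a confined trajectory must often move very little. It rests on a perturbed form of the length bound for self-contracted curves (Manselli & Pucci, 1991; Daniilidis et al., 2015). Both lemmas are proved in Appendix A.1.

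## 3 Convergence Analysis of Clipped Mini-batch SGD

### 3.1 Nested Learning Rate Scheduler

Choose an integer $\ell\ge1$ and a power $q_0$ of $Q$ with $q_0\ge\max\{Q^6,\ell\}$. Put

$$
q_j=q_{j-1}^{12}\quad(1\le j\le d),\qquad\nu=q_d^{-6}.
$$

We define a random list of lengths $\mathsf P_j(r)$, the *pattern of level $j$ and radius $r$*.

**Level 0.** $\mathsf P_0(r)$ is the single length $r/q_0$.

**Level $j\ge1$.** Write $q=q_j$ and $\hat q=q_{j-1}$. The pattern consists of $\ell$ *phases*, with radii $\rho=r,r/2,\dots,2^{1-\ell}r$. A phase consists of $q^{10}$ *rounds*. With $h=\rho/q^6$, each round is generated independently as follows.

1. Draw a copy of $\mathsf P_{j-1}(h)$ and an independent uniform index $U\in\{1,\dots,q^2\}$.
2. If the copy has a $U$-th entry, replace that entry by $h/\hat q$. The round is then *modified*, and this step is its *kick*.

All these choices are made before training. The number $T_j$ of entries is deterministic. It satisfies $T_0=1$ and, by induction,

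$$
T_j=\ell q_j^{10}T_{j-1}\le q_j^{11}.\tag{5}
$$

Call $r$ *admissible* if $r\le r_0/2$ and $2^{1-\ell}r\le\epsilon/(4L)$. Smaller radii are then admissible too. A run of Algorithm 1 with a pattern of level $j$ and radius $r$ is *trapped along a subspace $V$* if

- all its steps are regular;
- its diameter is at most $r$;
- $\operatorname{dist}(u_t,V)<q_j^{-6}$ at all its steps.

**Proposition 3.1.** Under Assumption 2.1, fix a starting point, an admissible $r$, and a subspace $V$ of dimension $j$. The run with $\mathsf P_j(r)$ is trapped along $V$ with probability at most $2jT_je^{-q_0}$.

For $V=\mathbb R^d$, the proposition says that an accurate run either travels far or finds a small gradient, except with tiny probability.

The proof, in Appendix A.2, is an induction on $j$. Progress toward a low point $z$ is slow when the directions $u_t$ are almost perpendicular to $\theta_t-z$. During a round that moves little, such directions lie near a subspace of dimension $j-1$. The induction hypothesis rules this out, and Lemma 2.2 supplies many such rounds. Useful directions are therefore frequent enough for randomly placed kicks to catch them. Each phase then halves the diameter of the rest of the run, until smoothness gives a contradiction.

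Below, $C_d$ denotes constants depending only on $d$. All theorems are proved in Appendix A.3.

**Theorem 3.1 (Polylogarithmic step count with a predetermined scheduler).** Suppose that Assumption 2.1 holds. Let $R,\epsilon>0$ and $p\in(0,1)$. There is a concatenation of independent patterns, with parameters depending only on $d,L,\kappa,R,\epsilon,p$, whose number of steps is

$$
T\le C_d(1+\kappa R)^d\left[\log\frac{(2+LR/\epsilon)(1+\kappa R)}{p}\right]^{(6d+11)12^d}
$$

and which has the following property. If $b_t\ge8\sigma^2T^3/(p\epsilon^2)$, then with probability at least $1-p$:

**(a)** If $f$ is convex and we take $\kappa=0$, then
$$\min_{t\le T}f(\theta_t)\le\min_{\|z-\theta_0\|\le R}f(z)+4R\epsilon.$$

**(b)** If $\{f\le f(\theta_0)\}$ lies in a ball of radius $R$, or if (1) holds and $\{\phi\le f(\theta_0)\}$ lies in a ball of radius $\mu R$, then
$$\min_{t<T}\|\nabla f(\theta_t)\|\le2\epsilon.$$

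Part (a) does not require a minimizer. It thus applies to logistic and softmax regression on arbitrary data. In part (b), a good iterate can be identified at no extra cost: the one with the smallest mini-batch gradient has $\|\nabla f\|\le3\epsilon$.

### 3.2 Increasing Batch Size and Increasing Learning Rate Scheduler

Let $1<\gamma^2<\delta$, with $\gamma>1$. Stage $m=1,2,\dots$ starts where the previous stage ended and uses

$$
b_t=\lceil\delta^m\rceil,\qquad\eta_t=\gamma^ms_t,\qquad\epsilon=\gamma^{-m}.\tag{6}
$$

Here $(s_t)$ is an independent copy of $\mathsf P_d(m)$ with $\ell=\lceil2m\log_2\gamma\rceil$, and $q_0$ is the least power of $Q$ that is at least $\max\{Q^6,\ell,m\}$. The learning rate rises and falls within a stage. Its peak is $\gamma^m$ up to a factor polynomial in $m$.

**Theorem 3.2 (Geometric decrease over infinitely many stages).** Suppose that Assumption 2.1 holds with $\kappa=0$ and that $f$ attains its minimum $f^\star$. Under (6), the first $M$ stages take $T(M)=O(M^{12^{d+1}})$ steps. Almost surely, for all sufficiently large $M$,

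$$
\min_{t<T(M)}\|\nabla f(\theta_t)\|\le2\gamma^{-M}.
$$

If $f$ is convex, then also $\min_{t<T(M)}f(\theta_t)-f^\star=O(\gamma^{-M})$ almost surely.

There is moreover a version of (6) that does not depend on $d$. On every such problem in every finite dimension, it almost surely satisfies

$$
\min_{t<T}\|\nabla f(\theta_t)\|=o(T^{-k})\qquad\text{for all }k>0.
$$

For convex $f$, the same holds for the loss gap.

The scheduler does not use $L$, $\sigma$, or the distance to a minimizer.

### 3.3 Feedback Learning Rate Scheduler

The large exponent in Theorem 3.1 is the price of guessing when to kick. A scheduler that sees $u_t$ can wait for the right step.

Take $q_0=Q^6$, $q_j=q_{j-1}^{12d}$, and $\nu=q_d^{-6}$. These numbers depend only on $d$, and $\ell$ is now unrestricted. For a $j$-dimensional subspace $V$, define a procedure $\mathsf F_j(r,V)$.

Level 0 is one step of length $r/q_0$. Level $j\ge1$ has the same phases, number of rounds, and formula for $h$ as before. Its rounds are as follows.

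1. In a phase of radius $\rho$ starting at $y$, choose $q$ points $z'$ forming a $\rho\hat q^{-7}$-net of the ball $B(y,\rho)$. This is possible because $(3\hat q^7)^d\le q$. Assign $q^9$ consecutive rounds to each point.
2. In a round starting at $x$ with assigned point $z'$, choose a hyperplane $V'$ of $V$ orthogonal to $x-z'$, and execute $\mathsf F_{j-1}(h,V')$.
3. Before each step of this execution, test whether $\operatorname{dist}(u_t,V')\ge\hat q^{-6}$. If so, take a kick of length $h/\hat q$ and end the round. Tests of higher levels take priority.

**Theorem 3.3 ($O(\log^d)$ steps with feedback).** Theorem 3.1 remains true with repetitions of $\mathsf F_d(r,\mathbb R^d)$ in place of the patterns, with a step budget

$$
T\le C_d(1+\kappa R)^d\log^d(2+LR/\epsilon).
$$

If $\sigma=0$, the method and its guarantee are deterministic.

The clipping factor can here be absorbed into the learning rate. The method is then unclipped SGD with positive learning rates. It evaluates no loss values and queries gradients only at its own iterates.

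### 3.4 Necessity of Increasing Both Batch Size and Learning Rate

Two standard one-dimensional examples show that both increases are needed.

**Learning rate.** Let $f'(\theta)=\max\{-4\epsilon,\min\{L\theta,4\epsilon\}\}$, $\sigma=0$, and $\theta_0=R\ge8\epsilon/L$. Reaching $|f'|\le3\epsilon$ requires traveling at least $R/2$, and step $t$ covers at most $4\epsilon\eta_t$. Hence $\max_{t<T}\eta_t\ge R/(8\epsilon T)$.

**Batch size.** Let $f_\xi(\theta)=L\theta^2/2+\sigma\xi\theta$, where $\xi\in\{-1,1\}$ has mean $4\epsilon/\sigma$ or $-4\epsilon/\sigma$ and $\epsilon\le\sigma/8$. No point has $|f'|\le3\epsilon$ in both cases. Returning such a point with probability $2/3$ therefore distinguishes the two coins, which takes $\Omega(\sigma^2/\epsilon^2)$ samples.

A worst-case guarantee of gradient norm $O(\gamma^{-M})$ in $\mathrm{poly}(M)$ steps thus needs learning rates of size $\gamma^{M-o(M)}$ and batches of size $\gamma^{2M-o(M)}$. In this sense, the condition $\gamma^2<\delta$ is sharp up to equality.

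### 3.5 Comparisons with Existing Convergence Rates

| Reference | Loss | Learning rate | Steps to accuracy $\epsilon$ |
|---|---|---|---|
| Umeda & Iiduka (2025) | Smooth convex | Below $2/L$ | $O(1/\epsilon)$ |
| Altschuler & Parrilo (2025) | Smooth convex | Predetermined | $O(\epsilon^{-0.787})$ |
| Davis et al. (2024); Davis & Drusvyatskiy (2026) | Fourth-order growth | Adaptive | Polylogarithmic, locally |
| Kale et al. (2026) | Separable logistic | Increasing | Polylogarithmic |
| Theorem 3.1 | Smooth, (A4) | Predetermined, clipped | Polylogarithmic, fixed $d$ |
| Theorem 3.3 | Smooth, (A4) | Adaptive | $O(\log^d(1/\epsilon))$, fixed $d$ |

The earlier bounds in the table have exponents independent of $d$, and ours do not. In unrestricted dimension, the silver rate of Altschuler and Parrilo is sharp for deterministic predetermined steps (Jeong & Hong, 2026). See arXiv:2612.38130 for an adaptive improvement, and arXiv:2612.38556 and arXiv:2612.50733 for long steps with noise.

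Some dependence on $d$ is unavoidable, because every first-order method needs polynomially many steps in high dimension. In fixed dimension, cutting-plane methods need only $O(d\log(1/\epsilon))$ queries for convex losses, but they place their queries freely (Nemirovski & Yudin, 1983). Our theorems show that a polylogarithmic count remains possible when every move follows the current negative mini-batch gradient.

Nesting long and short steps is an idea of Kelner et al. (2022), who assume that the loss is a sum of non-interacting, well-conditioned components. Geometrically decaying normalized steps are classical (Goffin, 1977). The new ingredient here is Proposition 3.1, which reduces the dimension along the trajectory without any decomposition of the loss.

## 4 Conclusion

Geometric growth of the batch size and learning rate can sustain geometric decrease of the error far beyond the threshold $2/L$. In fixed dimension, this gives polylogarithmically many steps and a nearly optimal sample count on every smooth convex loss, and on nonconvex losses satisfying (A4) with bounded sublevel sets.

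The results have limits. The constants are doubly exponential in $d$ or larger, so the schedulers are not practical as written, and we report no experiments. The guarantees concern the best iterate, and the predetermined schedulers rely on clipping. General nonconvex losses are not covered. We do not know whether the exponent $d$ in Theorem 3.3 is optimal.

## A Appendix

### A.1 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Let $G=\max\{\epsilon,\|\nabla f_{B_t}(\theta_t)\|\}$. At an accurate step, $\|\nabla f(\theta_t)\|\le2G$. By (A4),

$$
\langle u_t,z-\theta_t\rangle\le\big(2\kappa\|z-\theta_t\|+\nu/2\big)\|z-\theta_t\|,
$$

which gives (3).

Put $a_t=\|\theta_t-z\|$. Expanding the square and using (3) gives $a_{t+1}^2\le(a_t+\nu s_t)^2+s_t^2$. For $c\ge0$ we have $\sqrt{(a+c)^2+s^2}\le\sqrt{a^2+s^2}+c$. Induction therefore yields

$$
a_t\le\Big(a_{t_1}^2+\sum_{k=t_1}^{t-1}s_k^2\Big)^{1/2}+\nu\sum_{k=t_1}^{t-1}s_k,
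$$

and (4) follows. If the right side of (4) is at most $r_0$, the same induction verifies the distance condition at each step. $\square$

**Lemma A.1.** Let $I$ be an accurate window of diameter at most $D\le r_0$, with $\Delta(I)\le h/(100d)$. If $I$ is cut into consecutive pieces, at most $QD/(2h)$ of them have diameter greater than $h$.

*Proof.* We may assume $D>h$. Take times $a\le b\le c$ in $I$, and let $z$ have least loss among $\theta_a,\dots,\theta_c$. Lemma 2.1 gives $\|\theta_c-z\|\le\Delta(I)$ and $\|\theta_b-z\|\le\|\theta_a-z\|+\Delta(I)$. Hence

$$
\|\theta_b-\theta_c\|\le\|\theta_a-\theta_c\|+3\Delta(I)\le\|\theta_a-\theta_c\|+\omega,\qquad\omega:=\frac{h}{32d}.\tag{7}
$$

Let $x_0$ be the first iterate of $I$. Given $x_i$, let $x_{i+1}$ be the first later iterate at distance at least $h/2$ from it. This produces $x_0,\dots,x_K$. A piece $[a,b]$ of diameter greater than $h$ has a selected time in $(a,b]$. It thus suffices to bound $K$.

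For $i<k$, applying (7) to $x_i,x_{k-1},x_k$ gives $\|x_k-x_i\|\ge h/4$. For $i<j<k$, put $v=x_j-x_i$ and $w=x_k-x_i$. Then (7) reads $\|w-v\|\le\|w\|+\omega$. Squaring and using $\|v\|\ge h/4\ge\omega$, we obtain

$$
\langle v,w\rangle\ge-\omega\|w\|\ge-\frac{\|v\|\|w\|}{8d}.
$$

Fix $i<K$ and consider the unit vectors pointing from $x_i$ to the later selected points. By Carathéodory's theorem, each point of their convex hull is a convex combination of at most $2d$ of them. Its squared norm is therefore at least $\frac1{2d}-\frac1{8d}\ge\frac1{4d}$. Normalizing the point of least norm gives a unit vector whose inner product with each of these vectors is at least $1/(2\sqrt d)$.

Round this vector to a point $v_i$ of a fixed $1/(4\sqrt d)$-net of the unit sphere, of size at most $(9\sqrt d)^d$. Then

$$
\langle v_i,x_k-x_i\rangle\ge\frac{h}{16\sqrt d}\qquad(k>i).
$$

Each net point can therefore be used at most $1+16\sqrt d\,D/h$ times. It follows that $K\le(9\sqrt d)^d\cdot17\sqrt d\,D/h\le QD/(2h)$. $\square$

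*Proof of Lemma 2.2.* Write $q=Q^i$ and use induction on $i$. The case $i=0$ is immediate.

For $i\ge1$, form $Q^7$ groups of $Q^{7(i-1)}$ consecutive pieces, and put $h'=Q^{6(i-1)}h$. The whole window has

$$
\Delta\le Q^{3.5i-5}h\le h'/Q\le h'/(100d).
$$

By Lemma A.1 with $D=Q^6h'$, at most $Q^7/2$ groups have diameter greater than $h'$. At least $Q^6$ groups remain. By induction, each contains at least $Q^{6(i-1)}$ pieces of diameter at most $h$. $\square$

### A.2 Proof of Proposition 3.1

Everything through Lemma A.2 applies to both $\mathsf P_j$ and $\mathsf F_j$, with the same definition of a trapped run. We write $q=q_j$ and $\hat q=q_{j-1}$. The numerical estimates use only

$$
q\ge\hat q^{12},\qquad\hat q\ge Q^6,\qquad\nu\le q^{-6}.
$$

**Sizes of the schedules.** A complete run of level $j$ and radius $r$ satisfies

$$
\|s\|_2\le r/q_j,\qquad r/q_j\le\|s\|_1\le q_j^5r.\tag{8}
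$$

This is clear at level 0. Assume it at level $j-1$. A round is either a complete lower-level run, or some entries of a lower-level schedule together with one kick. Each round therefore has

$$
\|s\|_2\le\sqrt2\,h/\hat q,\qquad h/\hat q\le\|s\|_1\le2\hat q^5h.\tag{9}
$$

A phase of radius $\rho$ consequently has

$$
\|s\|_2\le\frac{\sqrt2\,\rho}{q\hat q},\qquad2\rho<\frac{q^4\rho}{\hat q}\le\|s\|_1\le2q^4\hat q^5\rho.\tag{10}
$$

The *tail* of a phase is the window from its start to the end of the run. Summing (10) over the geometrically decreasing radii shows that the tail has

$$
\|s\|_2\le\rho/q,\qquad\|s\|_1\le q^5\rho,\qquad\Delta\le2\rho/q.\tag{11}
$$

Together with (10), this proves (8). Also, by (9), any $N\le q^7$ consecutive rounds of a phase have

$$
\Delta\le\sqrt{2N}\,h/\hat q+2\nu N\hat q^5h\le3\sqrt N\,h/\hat q\le\sqrt N\,h/Q^5.\tag{12}
$$

**Geometry of one phase.** Fix $V$ of dimension $j\ge1$. For a phase of radius $\rho$ starting at $y$, let its *target* $z$ be the lexicographically first minimizer of $f$ on the compact set

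$$
S=\{x:\ \|x-y\|\le\rho,\ \operatorname{dist}(x-y,V)\le\rho/q\}.
$$

The target is determined at the start of the phase and is used only in the analysis. We use three more terms:

- A round is *short* if its diameter is at most $h$.
- A step is *useful* if $\langle u_t,\theta_t-z\rangle\ge\rho\hat q^{-6}/40$.
- A phase other than the last is *stalled* if its tail has diameter at most $\rho$ and the next tail has diameter greater than $\rho/2$.

**Lemma A.2.** A run of admissible radius that is trapped along $V$ has a stalled phase. In any stalled phase of such a run:

1. Every $q^7$ consecutive rounds include at least $q^6$ short rounds.
2. Suppose that a short round starts at $x$, that $\|z'-z\|\le\rho\hat q^{-7}$, and that $V'$ is a hyperplane of $V$ orthogonal to $x-z'$. Then every step of the round with $\operatorname{dist}(u_t,V')\ge\hat q^{-6}$ is useful.
3. Fewer than $q^7/4$ of the level-$j$ kicks are useful.

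*Proof.* Suppose that the last phase, of radius $\rho\le\epsilon/(4L)$, had diameter at most $\rho$. Clipping is a projection onto a ball and hence nonexpansive. Any two directions in this phase would therefore differ by at most $(L\rho+\nu\epsilon)/\epsilon\le1/2$. They are unit vectors, so the displacement would be at least $\|s\|_1/2$. By (10) this exceeds $\rho$, a contradiction. Since the first tail has diameter at most $r$, some phase is stalled.

Consider a stalled phase. By (11), the total movement perpendicular to $V$ during its tail is at most $q^{-6}\cdot q^5\rho=\rho/q$. All iterates of the tail thus lie in $S$. They satisfy

$$
f(z)\le f(\theta_t),\qquad\|\theta_t-z\|\le2\rho\le r_0,\qquad\operatorname{dist}(\theta_t-z,V)\le2\rho/q.
$$

In particular, (3) gives

$$
\langle u_t,\theta_t-z\rangle\ge-2\nu\rho.\tag{13}
$$

If an iterate of the phase were within $\rho/8$ of $z$, then (4) and (11) would keep all later iterates within $\rho/4$ of $z$. The phase would not be stalled. Hence $\|\theta_t-z\|>\rho/8$ throughout the phase.

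*Claim 1* follows from Lemma 2.2 and (12), since $q^6h=\rho$.

*Claim 2.* Let $w$ be the orthogonal projection of $x-z'$ onto $V$. Every iterate of the short round satisfies

$$
\|\theta_t-z-w\|\le h+2\rho/q+\rho\hat q^{-7}\le\rho\hat q^{-6}/40.\tag{14}
$$

Thus $\|w\|\ge\rho/10$ and $V'=V\cap w^\perp$. At a step with $\operatorname{dist}(u_t,V')\ge\hat q^{-6}$,

$$
\frac{|\langle u_t,w\rangle|}{\|w\|}\ge\operatorname{dist}(u_t,V')-\operatorname{dist}(u_t,V)\ge\frac{\hat q^{-6}}2.
$$

With (14), this gives $|\langle u_t,\theta_t-z\rangle|\ge\rho\hat q^{-6}/40$. Inequality (13) excludes the negative sign.

*Claim 3.* Let $H$ be the number of useful kicks. Sum the identity

$$
\|\theta_{t+1}-z\|^2=\|\theta_t-z\|^2-2s_t\langle u_t,\theta_t-z\rangle+s_t^2
$$

over the phase. Using (13) at all other steps, and then (11), we get

$$
2H\cdot\frac h{\hat q}\cdot\frac{\rho\hat q^{-6}}{40}\le\rho^2+4\nu\rho\|s\|_1+\|s\|_2^2\le2\rho^2.
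$$

Hence $H\le40q^6\hat q^7<q^7/4$. $\square$

*Proof of Proposition 3.1.* For $j=0$, a regular step has $\operatorname{dist}(u_t,\{0\})=1$, so no run is trapped.

Let $j\ge1$. For each round, with starting point $x$ and phase target $z$, let $V'$ be a hyperplane of $V$ orthogonal to $x-z$. Use a fixed hyperplane if the choice is not unique.

The *reference run* of the round starts at $x$ and uses the unmodified copy of $\mathsf P_{j-1}(h)$, with the same samples as the actual round. If the round is unmodified, the two runs coincide. Otherwise they have the same iterate and the same direction at step $U$.

Call a round *promising* if its reference run has a useful step. Call it a *hit* if $U$ is the index of the first such step. A hit produces a useful kick in the actual run. The index $U$ is independent of the past and of the reference run, and $T_{j-1}\le q/8$ by (5). Successive promising rounds are therefore hits independently, each with probability $q^{-2}$.

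In each phase, consider three events.

- **Some reference run is trapped along its $V'$.** Both $x$ and $V'$ are determined before the round. By induction, this event has probability at most $q^{10}\cdot2(j-1)T_{j-1}e^{-q_0}$.
- **More than $q^9/2$ rounds are modified.** The number of modified rounds is binomial with mean $q^8T_{j-1}\le q^9/8$. Chernoff's bound gives probability at most $e^{-q^9/8}\le e^{-q_0}$.
- **At least $q^9/2$ rounds are promising, but the first $q^9/2$ of them include fewer than $q^7/4$ hits.** Chernoff's bound gives probability at most $e^{-q^7/16}\le e^{-q_0}$.

Summing over the $\ell$ phases and using (5), the probability that any of these events occurs is at most $2jT_je^{-q_0}$.

Suppose that none occurs and that the run is trapped. Take a stalled phase. By Lemma A.2(1), it has at least $q^9$ short rounds, and at least $q^9/2$ of them are unmodified.

Each of these rounds equals its reference run. That run is regular and has diameter at most $h$, but is not trapped along $V'$. It must therefore have a step with $\operatorname{dist}(u_t,V')\ge\hat q^{-6}$. By Lemma A.2(2) with $z'=z$, the round is promising.

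The phase thus has at least $q^7/4$ hits, contradicting Lemma A.2(3). $\square$

### A.3 Proofs of Theorems

*Proof of Theorem 3.1.* Let $\Lambda$ be the logarithm in the statement. Let $q_0$ be the least power of $Q$ that is at least $C_d\Lambda$, for a sufficiently large $C_d$. Set

$$
\ell=1+\lceil\log_2(2+16LR/\epsilon)\rceil,\qquad r=\min\{4R,r_0/2\},\qquad J=\lfloor(1+16R/r)^d\rfloor.
$$

Then $q_0\ge\max\{Q^6,\ell\}$ and $r$ is admissible. Concatenate $J$ independent copies of $\mathsf P_d(r)$. Since $1+16R/r\le5+128\kappa Rq_d^6$, (5) gives

$$
T=JT_d\le133^d(1+\kappa R)^dq_0^{(6d+11)12^d}.
$$

This is the required bound on $T$. For $C_d$ large, it also gives $2dTe^{-q_0}\le p/2$.

We have $\nu^{-2}=q_d^{12}\le T^2$. By (2), the probability of any inaccurate step is at most $p/2$. By Proposition 3.1, with probability at least $1-p$ all steps are accurate and none of the $J$ runs is trapped along $\mathbb R^d$. On this event,

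$$
\text{each run of diameter at most }r\text{ has a step with }\|\nabla f(\theta_t)\|\le2\epsilon.\tag{15}
$$

By (11), each run has $\Delta\le2r/q_d\le r/16$.

**(a)** Here $r=4R$. Let $\|z-\theta_0\|\le R$, and suppose that every iterate of the first run has loss greater than $f(z)$. By Lemma 2.1, these iterates lie within $2R$ of $z$. Thus (15) applies, and convexity gives $f(\theta_t)-f(z)\le2\epsilon\cdot2R$ for some $t$.

**(b)** Suppose that every step has $\|\nabla f(\theta_t)\|>2\epsilon$. By (15), every run has diameter greater than $r$. Let $y_i$ be the start of run $i$, and let $y_{J+1}$ be the final iterate. Then

$$
\text{no }z\in B(y_i,r/4)\text{ has }f(z)\le f(\theta_t)\text{ for all iterates }\theta_t\text{ of run }i.\tag{16}
$$

Indeed, Lemma 2.1 would otherwise confine the run to $B(z,5r/16)$.

Let $z_i$ be an iterate of least loss up to and including $y_i$. We claim that $\|y_i-z_i\|\le r/16$. This holds for $i=1$. If it holds for $i$, then (16) shows that run $i$ attains a loss below $f(z_i)$. Hence $z_{i+1}$ belongs to run $i$. Applying Lemma 2.1 from that iterate to the end of the run proves the claim for $i+1$.

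For $k>i$, the loss at $z_k$ is at most every loss in run $i$. By (16), $\|z_k-y_i\|>r/4$, and so $\|z_k-z_i\|>r/8$. We obtain $J+1$ points in $\{f\le f(\theta_0)\}$ with pairwise distances greater than $r/8$. A ball of radius $R$ contains at most $(1+16R/r)^d<J+1$ such points. This is a contradiction.

Under the alternative hypothesis, suppose that $\|\Phi(z_k)-\Phi(z_i)\|\le\mu r/8$ for some $k>i$. Starting at $z_i$, solve

$$
\dot x=D\Phi(x)^{+}\big(\Phi(z_k)-\Phi(z_i)\big)
$$

for unit time. The pseudoinverse $D\Phi^+$ is a locally Lipschitz right inverse with norm at most $1/\mu$. The endpoint $z$ therefore satisfies $\Phi(z)=\Phi(z_k)$ and $\|z-z_i\|\le r/8$, contradicting (16). The points $\Phi(z_i)/\mu$ are thus $r/8$-separated in a ball of radius $R$ and dimension at most $d$. The same count gives a contradiction. $\square$

*Proof of Theorem 3.2.* In stage $m$ we have $m\le q_0=O(m)$. By (5), the stage has $N_m=O(m^{11\cdot12^d})$ steps, which gives the bound on $T(M)$. Its parameter $\nu_m^{-1}$ is also polynomially bounded in $m$. Its radius is admissible for all large $m$, because $2^{1-\ell}m\le2m\gamma^{-2m}$.

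By (2) and Proposition 3.1, for large $m$ the probability that stage $m$ has an inaccurate step or is trapped along $\mathbb R^d$ is at most

$$
4\sigma^2N_m\nu_m^{-2}(\gamma^2/\delta)^m+2dN_me^{-m}.\tag{17}
$$

This is summable because $\gamma^2<\del$$\delta$. By the Borel–Cantelli lemma, almost surely all late stages are accurate and not trapped.

By (11), stage $m$ has $\Delta\le2m/q_d\le2m^{-11}$. Apply Lemma 2.1 to each late stage, with $z=\theta^\star$ a minimizer. This shows that $D:=\sup_t\|\theta_t-\theta^\star\|$ is almost surely finite.

Every late stage with $m\ge2D$ then has diameter at most $m$. Since it is not trapped, it has a step with $\|\nabla f(\theta_t)\|\le2\gamma^{-m}$. If $f$ is convex, this step also has $f(\theta_t)-f^\star\le2D\gamma^{-m}$.

To remove the dependence on $d$, build stage $m$ for the dimension $d_m=\lfloor\log\log\log m\rfloor$, using $d_m=1$ until this expression is at least 1. Eventually $d_m\ge d$. The problem can then be viewed in $\mathbb R^{d_m}$ by adding coordinates on which the losses do not depend.

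For large $m$, we have $q_0\le m^2$ and $12^{d_m}\le(\log\log m)^3$. Both $N_m$ and $\nu_m^{-1}$ are therefore $e^{o(m)}$. Expression (17), with $d_m$ in place of $d$, remains summable, and the argument above applies. Finally, $T(M+1)=e^{o(M)}$, so $\gamma^{-M}=o(T(M+1)^{-k})$ for every $k$. $\square$

*Proof of Theorem 3.3.* We show by induction that no complete run of $\mathsf F_j(r,V)$ with admissible $r$ is trapped along $V$. The case $j=0$ is as before.

Suppose that a run of level $j\ge1$ is trapped. Take a stalled phase with target $z$, and a net point $z'$ with $\|z'-z\|\le\rho\hat q^{-7}$. By Lemma A.2(1), at least $q^8$ of the $q^9$ rounds assigned to $z'$ are short.

Each of these short rounds ends with a kick. Otherwise it would be a complete run of level $j-1$ trapped along $V'$. All these kicks are useful by Lemma A.2(2), which contradicts Lemma A.2(3).

Now choose $\ell$, $r$, and $J$ as in the proof of Theorem 3.1, using the constants of Section 3.3. The $J$ runs take at most

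$$
T=J\ell^d\prod_{j=1}^dq_j^{10}\le C_d(1+\kappa R)^d\log^d(2+LR/\epsilon)
$$

steps. By (2), all steps are accurate with probability at least $1-p$, and always when $\sigma=0$. On this event (15) holds, and the proofs of (a) and (b) apply unchanged. $\square$
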